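# Identifiability and the Blessings of Phylogeny in Models of Molecular Fitness

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutational effects are routinely predicted from homologous sequences, with shared ancestry treated as a confounder. Weinstein et al. [2022] showed that fitness and phylogeny cannot be separated without further assumptions, and attributed the success of existing methods to misspecified parametric models. We show that no parametric model is needed, and that shared ancestry is what makes estimation without one possible. We assume of the landscape only that mutational effects change gradually with the background sequence. The error in estimating all single-mutant effects at a wild type is then governed by one number: the time $\rho_*$ at which the wild type's clade reaches total branch length $1/\rho_*$. A polynomial-time estimator that sees only the alignment has mean squared error $O(\rho_*)$ on every phylogeny, plus a term for branches too short to resolve. With polynomially many sequences, no estimator improves on $\rho_*$ by more than a logarithmic factor, even given the tree, the ancestral sequences and any pretrained model of polynomial size. This yields a necessary and sufficient condition on the phylogeny for consistent estimation from long sequences. Kingman's coalescent satisfies the condition. Independent sampling from the stationary distribution does not.

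## 1 Introduction

A central task in protein science is to take one sequence of interest, the wild type, and predict the effect of each of its point mutations from an alignment of homologs. The usual approach fits a density to the alignment and reads its logarithm as fitness [Hopf et al., 2017]. This is justified when the homologs are independent draws from the stationary distribution $p^\infty$ of the evolutionary process. Real homologs share ancestors, so close relatives are commonly downweighted or discarded.

Weinstein et al. [2022] examined this practice using joint fitness and phylogeny models (JFPMs). They showed that the data distribution $p_0$ generally differs from $p^\infty$, and that exchangeable data from any JFPM can be explained equally well by independent draws from a different landscape. They argued that inference remains difficult even when the tree and a parametric form for fitness are known, and suggested that progress may need new assumptions. Their analysis leaves open the question that matters most in practice: how accurately can mutational effects be learned from a given phylogeny, and which sequences carry the information? In this article we answer it for a nonparametric class of landscapes.

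**Technical summary** First, we introduce a smoothness condition that allows epistasis of every order, and attach to each phylogeny a *critical time* $\rho_*$ (Sec. 2). Second, we show that error of order $\rho_*$ is attainable from the alignment alone. Under Kingman's coalescent this error vanishes as the number and length of the sequences grow, although the error of $p_0$ does not (Sec. 3). Third, we prove a lower bound that matches up to a logarithm on each individual tree, and that survives knowledge of the tree, the ancestors and polynomially many bits of advice about the landscape. An exact criterion for consistent estimation follows (Sec. 4). Fourth, we describe the estimator, which counts independent origins of substitutions and selects its own neighborhood of the wild type (Sec. 6). The conclusion is that, absent a parametric model, the usable information about fitness lies in the correlated sequences that standard methods suppress.

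## 2 Models of Smooth Fitness and Phylogeny

In this section we specify the model, the estimation target, and the feature of the tree that controls the error.

**Dynamics** Sequences lie in $\mathcal X=\{1,\dots,q\}^L$, with $q,L\ge2$ and Hamming distance $d$. For a mutation $m=(i,b)$, let $x^m$ be $x$ with site $i$ set to $b$. We absorb the population size constant into the log fitness $f$ and write

$$s_m(x)=f(x^m)-f(x).$$

The vector $s(x)\in\mathbb R^{qL}$ is the *mutational scan* of $x$.

**Assumption 2.1** (Mutation–selection dynamics). *Mutation $m=(i,b)$ occurs at rate $r_m(x)=g(s_m(x))\mathbf 1\{b\ne x_i\}$. The function $g:\mathbb R\to(0,\infty)$ is continuously differentiable, with $g'>0$, $g(0)=1$ and $g(s)=e^sg(-s)$.*

The chain is reversible with respect to $p^\infty\propto e^f$. The standard example is $g(s)=s/(1-e^{-s})$ [Halpern and Bruno, 1998], and the finite-population dynamics of Sella and Hirsh [2005] also qualify (Appx. A).

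**Landscapes** Scans of reconstructed ancestral proteins show that mutational effects drift gradually as sequences diverge [Park et al., 2022]. Our only condition on $f$ is a uniform version of this observation.

**Assumption 2.2** (Smoothness). *For all $x,y\in\mathcal X$,*

$$\|s(x)-s(y)\|_2^2\le\Lambda\, d(x,y).$$

Let $\mathcal F$ be the set of such landscapes. It includes Potts models with bounded total coupling per site, sparse interactions of any order, and global epistasis models (Appx. A). We do not require the dynamics to mix. Taking $y=x^m$ shows that $|s_m(x)|\le B:=\sqrt\Lambda$.

**Phylogenies** A phylogeny $\mathbf H$ is a rooted tree with $N$ leaves at time $0$ and branch points at positive times in the past. Multifurcations are allowed, and the root lineage is extended indefinitely backwards. The chain runs along $\mathbf H$ in stationarity, and we observe the leaves $X_1,\dots,X_N$. The wild type is $X_1$, and the loss of an estimate $\hat s$ is

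$$\operatorname{err}(\hat s)=\frac1L\|\hat s-s(X_1)\|_2^2 .$$

The *clade of age $\rho$* is the subtree descending from the wild type's ancestor at time $\rho$. Let $\ell(\rho)$ be its total branch length.

**Definition 2.3** (Critical time). $\rho_*(\mathbf H)=\sup\{\rho\in(0,1]:\rho\,\ell(\rho)\le1\}$.

We also let $\eta(\mathbf H)$ be the smaller of $1$ and the time of the most recent branch point. Since $\ell(\rho)=\rho$ for $\rho<\eta$, we always have $\rho_*\ge\eta$.

Throughout, $A$ is a fixed positive integer. The positive constants $c$ and $C$ depend only on $(q,g,\Lambda,A)$ and may change from line to line.

## 3 Identifiability

In this section we show that fitness can be estimated with no knowledge of the tree and no model of the landscape.

**Theorem 3.1** (Estimation from the alignment alone). *The estimator $\hat s$ of Sec. 6 runs in polynomial time and uses only $X_{1:N}$, $g$ and $B$. For every phylogeny $\mathbf H$ with $N\le L^A$ leaves,*

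$$\sup_{f\in\mathcal F}\mathbb E\operatorname{err}(\hat s)\le C\min_{\mathbf H'}\Big\{\rho_*(\mathbf H')+\frac{\log L}{\eta(\mathbf H')L}\Big\},\tag{1}$$

*where $\mathbf H'$ ranges over the phylogenies spanned by subsets of the leaves that include the wild type.*

The proof is in Appx. B.1. The second term is the cost of branches that carry too few substitutions to be resolved. Because of the minimum, adding sequences never makes the bound worse.

In biological terms, a clade is a natural mutagenesis experiment. Each substitution is offered about $\ell(\rho)$ times, in backgrounds that differ from the wild type at a fraction $O(\rho)$ of sites. In statistical terms, counting these substitutions is local averaging, with variance $1/\ell(\rho)$ and squared bias $\rho$. The two balance at $\rho_*$. The difficulty is that the substitutions are unobserved, and that the relatives must be chosen using the same data that are then counted.

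**Coalescent example** Weinstein et al. illustrate non-identifiability with Kingman's coalescent, in which each pair of lineages merges at rate one [Kingman, 1982].

**Proposition 3.2** (Critical time of the coalescent). *Under Kingman's coalescent, $\rho_*(\mathbf H)\sqrt{\log N}$ is bounded away from $0$ and $\infty$ in probability as $N\to\infty$.*

The proof is in Appx. B.2. Apply the estimator to the first $\min(N,L)$ sequences, and let $\mathbf H'$ be spanned by the first $\min(N,\lfloor L^{1/4}\rfloor)$. The first merger in $\mathbf H'$ occurs at rate at most $\sqrt L$, so $1/\eta(\mathbf H')=O_P(\sqrt L)$. Thus, uniformly over $\mathcal F$ and however $N$ and $L$ tend to infinity,

$$\operatorname{err}(\hat s)=O_P\big((\log\min(N,L))^{-1/2}\big).\tag{2}$$

Neither perfect density estimation nor the standard misspecified model achieves this.

**Proposition 3.3** (Densities do not converge to fitness). *Take $q=2$, $f=0$ and the infinite Kingman coalescent, and let $p_0$ be the limiting empirical distribution of the leaves. For every $L$, the scan of $\log p_0$ at $X_1$ has expected loss at least $4/5$. The same holds for the site-wise independent projection of $p_0$.*

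*Proof.* Code the letters as $\pm1$, and let $\tilde s_i$ be the estimated effect of flipping site $i$. For the first estimator $|\mathbb E_{p_0}[x_i\mid x_{-i}]|=\tanh(|\tilde s_i|/2)$, and for the second $|\mathbb E_{p_0}x_i|=\tanh(|\tilde s_i|/2)$. The leaves are i.i.d. given $p_0$, so in both cases Jensen's inequality gives

$$\mathbb E\tilde s_i^2\ge4\,\mathbb E(\mathbb E_{p_0}x_i)^2=4\,\mathbb E[X_{1,i}X_{2,i}]=4\int_0^\infty e^{-4t}e^{-t}dt=\tfrac45.\qquad\square$$

Eqn. 2 does not contradict the non-identifiability theorem of Weinstein et al. Their alternative explanation treats the leaves as independent draws from the landscape $\log p_0$. Under a smooth landscape, independent long sequences differ at a constant fraction of sites (Lemma B.1(b)). Smoothness therefore excludes that explanation once close relatives are present.

## 4 Blessings of Phylogeny

Thm. 3.1 uses only close relatives. We now ask whether distant homologs, the true tree or a large pretrained model could do better.

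An *oracle estimator* is a possibly randomized function of $\mathbf H$, the sequences at all nodes of $\mathbf H$, and an advice string of $L^A$ bits. The advice may depend arbitrarily on $f$, but is chosen independently of the evolution along $\mathbf H$. It could, for example, hold the weights of a model trained with unlimited access to the true landscape.

**Theorem 4.1** (Close relatives cannot be replaced). *Let $L\ge C$, and let $\mathbf H$ be any phylogeny with $N\le L^A$ and $\rho_*(\mathbf H)\ge L^{-1/2}$. Infinite branch lengths are allowed. For every oracle estimator there is an $f\in\mathcal F$ such that, whatever the advice,*

$$\mathbb E\operatorname{err}(\hat s)\ge\frac{c\,\rho_*(\mathbf H)}{\log(e/\rho_*(\mathbf H))}.$$

The proof is in Appx. B.3. It constructs a smooth landscape whose scan acquires a new component over time $\rho_*$. Too many backgrounds are reachable in that time for advice or distant sequences to anticipate this component, and the clade is too short to measure it.

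**Corollary 4.2** (Minimax rate). *Suppose $L\ge C$, $N\le L^A$ and $\eta(\mathbf H)\ge\sqrt{(\log L)/L}$. Then*

$$\frac{c\,\rho_*}{\log(e/\rho_*)}\le\inf_{\hat s}\sup_{f\in\mathcal F}\mathbb E\operatorname{err}(\hat s)\le C\rho_*,$$

*whether the infimum is over oracle estimators or over functions of the alignment alone.*

*Proof.* We have $(\log L)/(\eta L)\le\eta\le\rho_*$. Apply Thm. 3.1 with $\mathbf H'=\mathbf H$, and Thm. 4.1. □

For a fixed infinite phylogeny, both the logarithmic gap and the condition on $\eta$ disappear. Let $\mathbf H_N$ be the tree spanned by its first $N$ leaves, and let $\ell_\infty(\rho)$ be the increasing limit of the corresponding clade lengths.

**Corollary 4.3** (Criterion for consistency). *Let $L\to\infty$ and $N\to\infty$ with $N\le L^A$. There is an estimator with $\sup_{f\in\mathcal F}\mathbb E\operatorname{err}(\hat s)\to0$ if and only if*

$$\ell_\infty(\rho)=\infty\quad\text{for every }\rho>0.$$

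*If the condition holds, the estimator of Sec. 6 is consistent. If it fails, no oracle estimator is.*

*Proof.* Suppose the condition holds, and fix $\rho\in(0,1)$. Then $\rho_*(\mathbf H_{N_0})\le\rho$ for some finite $N_0$. Taking $\mathbf H'=\mathbf H_{N_0}$ in Eqn. 1 bounds the limiting risk by $C\rho$. Conversely, if $\ell_\infty(\rho)<\infty$ for some $\rho$, then $\rho_*(\mathbf H_N)\ge\min\{1,\rho,1/\ell_\infty(\rho)\}$ for all $N$, and Thm. 4.1 applies. □

**Examples** The following critical times come from Def. 2.3 and Prop. 3.2.

| Phylogeny | Order of $\rho_*$ |
|---|---|
| Independent draws from $p^\infty$ | $1$ |
| Kingman's coalescent | $(\log N)^{-1/2}$ |
| Deep balanced binary tree, edges of length $t\le1/2$ | $t\log(1/t)$ |
| Star of depth $t$ | $\min\{1,\ t+1/(Nt)\}$ |

The first row is the setting in which $p_0=p^\infty$, usually regarded as ideal. It is the worst case: polynomially many independent homologs leave a constant error. The second row shows that Eqn. 2 is optimal up to a factor $\log\log N$ when $N\le L^A$. In the third row, making the tree deeper does not help at all. Finally, $\ell(\rho)\le N\rho$ implies $\rho_*\ge N^{-1/2}$ for every tree. For $N\le L/\log L$, a star of depth $N^{-1/2}$ is therefore an optimal sampling design up to the logarithm.

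## 5 Related Work

Phylogeny has been studied as a source of bias in fitness models at least since Lapedes et al. [1999]. Conversely, Chiarantoni et al. [2026] show how epistasis can imitate shared ancestry. Our model and question come from Weinstein et al. [2022].

The idea that substitutions among relatives reveal fitness is established in practice. Bloom and Neher [2023] count independent occurrences of each mutation on a SARS-CoV-2 tree, and theirs is the method closest to ours. Laine et al. [2019] use evolutionary distance to the wild type, and Prillo et al. [2024] fit site-specific rate matrices to pairs of related sequences. The balance of fitness gains and losses at equilibrium, which we use for calibration, is the vanishing of the fitness flux of Mustonen and Lässig [2010]. Our contribution is the guarantee under unknown epistasis and an unknown tree, together with its converse.

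Existing theory for growing trees mostly concerns a known tree and a few parameters. Ho and Ané [2013] show that the optimum of an Ornstein–Uhlenbeck process cannot be estimated consistently at bounded tree height. Ho et al. [2019] give sufficient conditions for estimating the rate of a two-state chain. Fan and Roch [2018] characterize when the root state can be reconstructed. We know of no earlier minimax rate or consistency criterion for a nonparametric class of landscapes on general phylogenies.

Bresler et al. [2018] and Gaitonde et al. [2025a,b] learn sparse graphical models from an observed trajectory. Gaitonde et al. [2025a] show that this can be computationally easier than learning from independent samples. Our separation is information-theoretic, and no trajectory is observed. For continuous distributions, arXiv:2612.27425 uses Gaussian fields to bound from below the error in estimating a score at a fresh independent draw, which is related in spirit to the independent case of Thm. 4.1.

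## 6 Estimation Method

In this section we define the estimator. Represent each leaf by its differences from the wild type,

$$M_k=\{(i,X_{k,i}):X_{k,i}\ne X_{1,i}\}.$$

**Counting** For each $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho\ge L^{-1/2}$, do the following.

1. Call leaf $k$ a *candidate* if $|M_k|\le\rho L$. Start from $S=\{1\}$ and visit the other candidates in nondecreasing order of $|M_k|$.
2. On visiting $k$, choose $j\in S$ to minimize $|M_k\setminus M_j|$, and put $D_k=M_k\setminus M_j$. Add $k$ to $S$ if $|D_k|\ge(\log L)/\rho$.
3. Let $\hat n_m$ be the number of $k\in S\setminus\{1\}$ with $m\in D_k$.

**Choosing the neighborhood** Let $\hat\rho$ be the smallest $\rho$ for which $\|\hat n\|_1\ge L/\rho$, and keep its counts. If there is no such $\rho$, output $\hat s=0$.

**Calibration** The counts estimate rates only up to a common factor. Let $\chi:[0,\infty)\to[-B-1,B+1]$ equal $g^{-1}$ on $[g(-B-1),g(B+1)]$, extended continuously by constants on either side. Choose $\hat\lambda>0$ so that

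$$\sum_m\hat n_m\,\chi(\hat\lambda\hat n_m)=0.\tag{3}$$

The left side is continuous and nondecreasing in $\hat\lambda$ and changes sign, so a root can be found by bisection. Output $\hat s_m=\chi(\hat\lambda\hat n_m)$ for $m=(i,b)$ with $b\ne X_{1,i}$, and $\hat s_m=0$ otherwise.

Counting takes $O(N^2L\log L)$ operations. Apart from ties, the resulting ranking of mutants does not depend on $g$.

## 7 Discussion

We have shown that, for smooth landscapes, the accuracy of fitness estimation is set by the branch length near the wild type. Weinstein et al. argued that larger models and datasets need not help. Our bounds make this quantitative and identify the data that do help: independent substitutions in nearby backgrounds, whether from dense sampling of related species or from laboratory evolution.

Several limits should be stated. The bounds differ by a factor $\log(e/\rho_*)$, and we have not determined the finite-sample rate for trees whose length lies mainly in unresolvable branches. The lower bound is a worst case over $\mathcal F$, so distant homologs can still be informative within a narrower class such as sparse Potts models. The model has bounded selection coefficients, uniform mutation rates, and no indels or recombination. The constants are not optimized, and we report no experiments.

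## References

J. D. Bloom and R. A. Neher. Fitness effects of mutations to SARS-CoV-2 proteins. *Virus Evol.*, 9(2), 2023.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

G. Bresler, D. Gamarnik, and D. Shah. Learning graphical models from the Glauber dynamics. *IEEE Trans. Inf. Theory*, 64, 2018.

S. Chatterjee. Stein's method for concentration inequalities. *Probab. Theory Relat. Fields*, 138, 2007.

P. Chiarantoni, M. Mahboubi, J. Lamanna, and V. Carnevale. Recurrence in sequence space: how epistasis mimics shared ancestry. arXiv:2611.00360, 2026.

W.-T. L. Fan and S. Roch. Necessary and sufficient conditions for consistent root reconstruction in Markov models on trees. *Electron. J. Probab.*, 23, 2018.

J. Gaitonde, A. Moitra, and E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. *STOC*, 2025a.

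J. Gaitonde, A. Moitra, and E. Mossel. Better models and algorithms for learning Ising models from dynamics. arXiv:2507.15173, 2025b.

A. L. Halpern and W. J. Bruno. Evolutionary distances for protein-coding sequences: modeling site-specific residue frequencies. *Mol. Biol. Evol.*, 15, 1998.

L. S. T. Ho and C. Ané. Asymptotic theory with hierarchical autocorrelation: Ornstein–Uhlenbeck tree models. *Ann. Stat.*, 41, 2013.

L. S. T. Ho, V. Dinh, F. A. Matsen IV, and M. A. Suchard. On the convergence of the maximum likelihood estimator for the transition rate under a 2-state symmetric model. arXiv:1903.03919, 2019.

T. A. Hopf et al. Mutation effects predicted from sequence co-variation. *Nat. Biotechnol.*, 35, 2017.

J. F. C. Kingman. The coalescent. *Stoch. Process. Appl.*, 13, 1982.

E. Laine, Y. Karami, and A. Carbone. GEMME: a simple and fast global epistatic model predicting mutational effects. *Mol. Biol. Evol.*, 36, 2019.

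A. S. Lapedes, B. G. Giraud, L. Liu, and G. Stormo. Correlated mutations in models of protein sequences: phylogenetic and structural effects. *IMS Lecture Notes Monogr. Ser.*, 33, 1999.

*Learning a distribution can be exponentially easier than learning its score.* arXiv:2612.27425, 2026.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

V. Mustonen and M. Lässig. Fitness flux and ubiquity of adaptive evolution. *Proc. Natl. Acad. Sci.*, 107, 2010.

Y. Park, B. P. H. Metzger, and J. W. Thornton. Epistatic drift causes gradual decay of predictability in protein evolution. *Science*, 376, 2022.

S. Prillo, W. Wu, and Y. S. Song. Ultrafast classical phylogenetic method beats large protein language models on variant effect prediction. *NeurIPS*, 2024.

G. Sella and A. E. Hirsh. The application of statistical physics to evolutionary biology. *Proc. Natl. Acad. Sci.*, 102, 2005.

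E. N. Weinstein, A. N. Amin, J. Frazer, and D. S. Marks. Non-identifiability and the blessings of misspecification in models of molecular fitness and phylogeny. bioRxiv 2022.01.29.478324, 2022.

## A Examples of dynamics and landscapes

For a haploid population of size $N_e\ge2$, the fixation probability of Sella and Hirsh [2005], divided by its neutral value, is

$$g(s)=N_e\Big/\sum_{j=0}^{N_e-1}e^{-js/(N_e-1)}.$$

This satisfies Asm. 2.1.

A sufficient condition for Asm. 2.2 is that $\|s(x)-s(x^m)\|_1\le\lambda$ for all $x$ and $m$. It implies $|s_m|\le\lambda$ and $\|s(x)-s(y)\|_1\le\lambda d(x,y)$, so we may take $\Lambda=2\lambda^2$. The condition holds with $\lambda$ independent of $L$ in each of these cases:

- Potts models with bounded fields and $\max_i\sum_j\max_{a,b}|J_{ij}(a,b)|$ bounded;
- sums of bounded terms of bounded order, with each site in boundedly many terms;
- $f(x)=L\varphi\big(L^{-1}\sum_ih_i(x_i)\big)$, with $h_i$, $\varphi'$ and $\varphi''$ bounded.

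## B Proofs

Notation introduced in each subsection is local to it. Unmarked norms are Euclidean or operator norms.

### B.1 Proof of Theorem 3.1

*Outline: We first control substitution counts on all paths and all spanned subtrees at once, which removes any concern about data-dependent selection. We then show that $\hat n$ approximates the true counts on the selected subtree. Finally we bound $\hat\rho$ and analyze the calibration.*

The loss is bounded, and the expression in braces in Eqn. 1 is at least $\eta+(\log L)/(\eta L)\ge L^{-1/2}$. We may therefore assume that $L$ is large and discard events of probability $C/L$. Put $\omega=(2A+3)\log L$ and $g_\pm=g(\pm B)$. Nonzero rates lie in $[g_-,g_+]$, and Asm. 2.2 gives

$$\|r(x)-r(y)\|^2\le C\,d(x,y).\tag{4}$$

By reversibility we may root the tree at leaf 1, draw $X_1\sim p^\infty$, and run the chain outward. Label each substitution by its site and its new letter in this direction. For leaves $j,k$, let $j\wedge k$ be the point where the paths from leaf 1 to $j$ and to $k$ separate. For the segment from $j\wedge k$ to $k$, let $\tau_{jk}$ be its length, $V_{jk}\in\mathbb N^{qL}$ its vector of label counts, and $e_{jk}=\|V_{jk}\|_1$.

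Expose a fixed subtree containing leaf 1 outward, one edge at a time. Label $m$ then arrives with intensity $r_m(X_v)$ at the point $v$. For bounded predictable weights $\theta_m(v)$, the exponential martingale [Brémaud, 1981] gives

$$\mathbb E\exp\Big(\sum_{\text{substitutions }(v,m)}\theta_m(v)-\int\sum_m(e^{\theta_m(v)}-1)r_m(X_v)\,dv\Big)\le1.\tag{5}$$

Take weights in $\{0,1\}$ or in $\{0,-1\}$. It follows that the number $n$ of substitutions of a predictable type, with integrated intensity $I$, satisfies

$$I/2-\omega\le n\le2I+\omega\tag{6}$$

with probability at least $1-2e^{-\omega}$.

**Lemma B.1.** *With probability at least $1-C/L$, for all leaves $j,k$:*

(a) $cL\tau_{jk}-\omega\le e_{jk}\le CL\tau_{jk}+\omega$;

(b) $|M_k|\ge cL\min(\tau_{1k},1)-2\omega$;

(c) $\|\mathbf 1_{M_k\setminus M_j}-V_{jk}\|_1\le C(e_{1j}+e_{1k})(\tau_{jk}+\tau_{kj})+4\omega$.

*Proof.* We apply Eqn. 6 a total of $O(N^2)$ times. Part (a) is immediate.

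For (b), let $\gamma=g_-/(16g_+)$. Follow $d(X_v,X_1)$ over the final stretch of the path to $k$, of length $\tau=\min\{\tau_{1k},\gamma/(4qg_+)\}$. This stretch has at most $\gamma L/2+\omega$ substitutions. If the distance exceeds $\gamma L$ anywhere on it, then $|M_k|\ge\gamma L/2-\omega$. Otherwise the distance increases at rate at least $g_-L/2$ and decreases at rate at most $g_-L/16$ throughout. Eqn. 6 then gives $|M_k|\ge g_-L\tau/8-2\omega$.

For (c), expose the path from leaf 1 to $j\wedge k$, then the arm to $j$, then the arm to $k$. Call a substitution on an arm a *repeat* if its site was hit earlier in this order. The two vectors in (c) agree at any site that is not hit on the arms, and at any site hit only once in total. Every other site has at least one repeat. Its contribution to the norm is at most one plus its number of hits on the arms, hence at most four times its number of repeats. Repeats have integrated intensity at most $qg_+(e_{1j}+e_{1k})(\tau_{jk}+\tau_{kj})$, so Eqn. 6 finishes the proof. □

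For a set of leaves $S\ni1$, let $T_S$ be the subtree it spans and $|T_S|$ its length. Let $V_S$ be its vector of label counts, and $\bar r_S$ the average of $r(X_v)$ over $v\in T_S$. Define $h(w)=\sum_m\min(w_m^2,|w_m|)$ and $G=g_++1$.

**Lemma B.2.** *With probability at least $1-C/L$, every $S\ni1$ with $|T_S|\ge4G^2$ satisfies*

$$h\big(V_S/|T_S|-\bar r_S\big)\le C(L+|S|\omega)/|T_S|.$$

*Proof.* Write $T=|T_S|$ and $w=V_S/T-\bar r_S$. Fix $\theta\in[-1,1]^{qL}$. By Eqn. 5 and the bound $e^y-1\le y+y^2$ on $[-1,1]$, the inequality

$$\langle\theta,w\rangle-G\|\theta\|^2\le(qL+|S|\omega)/T\tag{7}$$

fails with probability at most $\exp(-T\|\theta\|^2-qL-|S|\omega)$. Sum over $\theta$ in the grid $T^{-1/2}\mathbb Z^{qL}$, using $\sum_{z\in\mathbb Z}e^{-z^2}<2$, and then over $S$. The total is at most $\sum_{i\ge1}(Ne^{-\omega})^i\le C/L$.

Now give $\theta_m$ the sign of $w_m$ and the magnitude $\min(|w_m|,1)/(2G)$, rounded down to the grid. If $\theta_m\ne0$, then

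$$\theta_mw_m-G\theta_m^2\ge|\theta_mw_m|/2\ge\min(w_m^2,|w_m|)/(8G).$$

If $\theta_m=0$, then $w_m^2\le4G^2/T$. Sum over $m$ and use Eqn. 7. □

From now on we work on the events of Lemmas B.1 and B.2. Let $\rho_0$ be a sufficiently small constant.

**Lemma B.3.** *For $L^{-1/2}\le\rho\le\rho_0$, the output $(S,\hat n)$ of the counting step satisfies:*

(a) $\|\hat n-V_S\|_1\le C\rho\|\hat n\|_1$ *and* $cL|T_S|\le\|\hat n\|_1\le CL|T_S|$;

(b) $d(X_v,X_1)\le C\rho L$ *for all* $v\in T_S$;

(c) *every candidate is within tree distance $C(\log L)/(\rho L)$ of $T_S$.*

*Proof.* Since $\omega\le\rho L$, Lemma B.1(b) gives $\tau_{1k}\le C\rho$ for every candidate $k$. Lemma B.1(a) then gives $e_{1k}\le C\rho L$, which proves (b). It also gives $\tau_{jk}\le C(e_{jk}+\omega)/L$. So for candidates $j,k$, Lemma B.1(c) becomes

$$\|\mathbf 1_{M_k\setminus M_j}-V_{jk}\|_1\le C\rho(e_{jk}+e_{kj})+C\omega.$$

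If $j$ precedes $k$, then $|M_j\setminus M_k|\le|M_k\setminus M_j|$. Applying the last display in both directions yields $e_{kj}\le2e_{jk}+C\omega$, and therefore

$$\|\mathbf 1_{M_k\setminus M_j}-V_{jk}\|_1\le C(\rho\,e_{jk}+\omega).\tag{8}$$

Let $j$ be the leaf chosen when $k$ is visited. If $k$ is rejected, Eqn. 8 gives $e_{jk}\le C(\log L)/\rho$, and so $\tau_{jk}\le C(\log L)/(\rho L)$. Since $j\wedge k\in T_S$, this proves (c).

If $k$ is accepted, then $\omega\le C\rho|D_k|$. Let $i$ be a previously accepted leaf for which $i\wedge k$ is closest to $k$. The segment from $i\wedge k$ to $k$ is exactly the branch that $k$ adds to the spanned tree, and $V_{ik}\le V_{jk}$ coordinatewise. Eqn. 8 for $j$ gives $e_{jk}\le(1+C\rho)|D_k|$. Eqn. 8 for $i$, together with $|D_k|\le|M_k\setminus M_i|$, gives $e_{ik}\ge(1-C\rho)|D_k|$. Hence

$$\|\mathbf 1_{D_k}-V_{ik}\|_1\le\|\mathbf 1_{D_k}-V_{jk}\|_1+(e_{jk}-e_{ik})\le C\rho|D_k|.$$

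By Lemma B.1(a), we also have $cL\tau_{ik}\le|D_k|\le CL\tau_{ik}$. The added branches partition $T_S$, so summing over accepted leaves proves (a). □

**The selected neighborhood is small.** Fix $\mathbf H'$. Write $\eta=\eta(\mathbf H')$, and let $\Delta$ be the expression in braces in Eqn. 1. Let $C_1$ be a large constant. We may assume $2C_1\Delta\le\rho_0$, since otherwise the claim is trivial. Choose a dyadic $\rho\in[C_1\Delta,2C_1\Delta]$ and consider the counting step at $\rho$.

Put $\rho'=2\rho_*(\mathbf H')$. The clade of age $\rho'$ in $\mathbf H'$ has length greater than $1/\rho'$. The tree $T'$ spanned by its leaves therefore has length at least $1/\rho'-\rho'\ge1/(2\rho')$. Each of these leaves has $|M_k|\le CL\rho'+\omega\le\rho L$, so it is a candidate. By Lemma B.3(c) it lies within distance $\eta/2$ of $T_S$, provided $C_1$ is large.

The final stretches of length $\eta$ leading to distinct leaves of $T'$ are disjoint. The tree $T_S$ contains all of $T'$ except at most half of each such stretch. Thus $|T_S|\ge1/(4\rho')$, and Lemma B.3(a) gives $\|\hat n\|_1\ge cL/\rho'\ge L/\rho$. We conclude that $\hat\rho\le2C_1\Delta$.

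**The counts estimate the rates.** Now let $(S,\hat n)$ be the output at $\hat\rho$. Put $T=|T_S|$, $a=\hat n/T$ and $r=r(X_1)$. The stopping rule and Lemma B.3(a) give $T\ge c/\hat\rho\ge4G^2$. The acceptance rule gives $(|S|-1)\log L\le\hat\rho\|\hat n\|_1\le C\hat\rho LT$. Decompose

$$a-r=\frac{\hat n-V_S}{T}+\Big(\frac{V_S}{T}-\bar r_S\Big)+(\bar r_S-r).$$

Each term has $h\le C\hat\rho L$. For the first use Lemma B.3(a), for the second Lemma B.2, and for the third Lemma B.3(b) with Eqn. 4. For any three vectors, $h$ of the sum is at most nine times the sum of their values of $h$. Also $\|w\|_1\le h(w)+\sqrt{qL\,h(w)}$. Therefore

$$h(a-r)\le C\hat\rho L,\qquad\|a-r\|_1\le C\sqrt{\hat\rho}\,L.\tag{9}$$

**Calibration recovers the scale.** Define the flux

$$W(x)=\sum_mr_m(x)s_m(x)=\sum_mr_m(x)\chi(r_m(x)).$$

The map $y\mapsto y\chi(\kappa y)$ is $C$-Lipschitz on $[0,\infty)$, uniformly in $\kappa>0$. By Eqn. 4, $|W(x)-W(x^m)|\le C\sqrt L$. We bound $\mathbb EW^2$ by the exchangeable-pair argument of Chatterjee [2007]. Exchanging $x$ and $x^m$ preserves $p^\infty(x)r_m(x)$ and reverses the sign of the fitness difference, so

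$$\mathbb EW(X_1)^2=\frac12\sum_{x,m}p^\infty(x)r_m(x)s_m(x)\big(W(x)-W(x^m)\big)\le CL^{3/2}.\tag{10}$$

For a nonnegative vector $y$, let $\Psi_y(\kappa)=L^{-1}\sum_my_m\chi(\kappa y_m)$, which is nondecreasing in $\kappa$. By Eqn. 3, $\hat\kappa=\hat\lambda T$ is a root of $\Psi_a$. By Eqn. 9, $|\Psi_a-\Psi_r|\le C\sqrt{\hat\rho}$ everywhere. Moreover $\Psi_r(1)=W(X_1)/L$, and $\Psi_r$ has slope at least $c$ on $[1-c,1+c]$ because the nonzero rates lie in $[g_-,g_+]$.

Put $\xi=\sqrt{\hat\rho}+|W(X_1)|/L$. If $\xi$ is below a small constant, these facts imply $|\hat\kappa-1|\le C\xi\le1$. Since $\chi$ is bounded and Lipschitz,

$$\operatorname{err}(\hat s)\le C\,h(a-r)/L+C(\hat\kappa-1)^2\le C\xi^2.$$

For larger $\xi$ the bound $\operatorname{err}(\hat s)\le C\xi^2$ is trivial. Taking expectations and using Eqn. 10 gives $\mathbb E\operatorname{err}(\hat s)\le C(\Delta+L^{-1/2})\le C\Delta$. □

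### B.2 Proof of Proposition 3.2

Let $N_t$ be the number of lineages at time $t$. For $t\le\rho$, let $Z_t$ be the number of them in the clade of age $\rho$, so that $\ell(\rho)=\int_0^\rho Z_t\,dt$. The integral $\int_0^\infty(N_t-1)\,dt$ is a sum of independent exponential variables with means $2/i$, for $2\le i\le N$. Its mean is thus between $2\log N-2$ and $2\log N$, and its variance is bounded. Fix a small $\gamma>0$.

Any two lineages merge within time $\rho$ with probability at most $\rho$, so $\mathbb E\ell(\rho)\le\rho(1+2\log N)$. Taking $\rho=\gamma/\sqrt{\log N}$, Markov's inequality gives $\Pr(\rho_*<\rho)\le3\gamma^2$.

For the other direction take $\rho=3/(\gamma\sqrt{\log N})$. By Jensen's inequality, $\nu(t)=\mathbb EN_t-1$ satisfies $\nu'\le-\nu(\nu+1)/2$, so $\nu(t)\le1/(e^{t/2}-1)$. Hence $\mathbb EN_\rho\le3/\rho$ and $\int_\rho^\infty\nu(t)\,dt=O(\log\log N)$. With probability at least $1-\gamma-o(1)$, we therefore have

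$$N_\rho\le3/(\gamma\rho)\quad\text{and}\quad\int_0^\rho N_t\,dt\ge\log N.$$

Group the lineages at time $t$ by their ancestor at time $\rho$. At most $\gamma N_t$ of them lie in groups smaller than $\gamma N_t/N_\rho$. Given the whole process of lineage counts, mergers choose pairs uniformly, so these lineages are exchangeable. Thus $Z_t<\gamma N_t/N_\rho$ has conditional probability at most $\gamma$.

By Markov's inequality, with probability at least $1-2\gamma$ such times carry at most half of the measure $N_t\,dt$ on $[0,\rho]$. So with probability at least $1-3\gamma-o(1)$,

$$\rho\,\ell(\rho)\ge\frac{\gamma\rho}{2N_\rho}\int_0^\rho N_t\,dt\ge\frac{\gamma^2\rho^2\log N}{6}>1,$$

which implies $\rho_*\le\rho$. □

### B.3 Proof of Theorem 4.1

*Outline: We build a random landscape from Gaussian polynomials, passing them through a log-partition function so that Asm. 2.2 holds at every sequence. Estimating its scan requires estimating a Gaussian vector of dimension proportional to $L$. Whatever is known outside the clade, that vector can be guessed only at backgrounds close to one subspace of polynomial dimension. The wild type is unlikely to be such a background, and the clade contains too little information to make up the difference.*

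Put $\rho=\rho_*/2$, so that $\ell(\rho)\le1/\rho$. Put $p=2A+4$. Let $k$ be a power of two in $[C_1/\rho,2C_1/\rho)$, where $C_1\ge4$ is a constant depending on $(p,q)$ that is fixed in Step 5. Set

$$n=\Big\lfloor\frac{L}{(p+1)k}\Big\rfloor,\qquad K=\sqrt{\log k},\qquad\delta=\frac{\delta_0}{K},\qquad\varepsilon=\frac{\varepsilon_0}{\sqrt k}.$$

Then $n\ge c\sqrt L$ and $cL\le nk\le L$. We choose the small constant $\delta_0$ first, then the small constant $\varepsilon_0$, and finally take $L$ large. Until the last line of the proof, $c$ and $C$ do not depend on $\delta_0$ or $\varepsilon_0$.

**Step 1: the landscape.** Fix a nonconstant map $\sigma:\{1,\dots,q\}\to\{0,1\}$. Form $pn$ *context blocks* and $n$ *target blocks*, all disjoint and each of $k$ sites. Remaining sites have no effect on fitness.

For context block $j$, let $u_j(x)=(-1)^{\sum_i\sigma(x_i)}$, with the sum over the sites of the block. Write $u=(u^1,\dots,u^p)$ with each $u^l\in\{\pm1\}^n$. Index the sites of target block $t$ by the elements $a$ of $\mathbb F_2^{\log_2k}$, and define its state as $z_t(x)=\sum_a\sigma(x_{t,a})\,a$. Changing $\sigma$ at site $a$ adds $a$ to $z_t$. Each of the $k$ states is therefore reached through exactly one site.

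For each pair $(t,a)$, let $J_{t,a}\in(\mathbb R^n)^{\otimes p}$ be an independent standard Gaussian tensor. For $\theta=(\theta^1,\dots,\theta^p)\in[-1,1]^{pn}$, put

$$\phi(\theta)=n^{-p/2}\,\theta^1\otimes\dots\otimes\theta^p,\qquad Y_{t,a}(\theta)=\langle J_{t,a},\phi(\theta)\rangle.$$

Let $Y\in\mathbb R^{nk}$ be the full vector, and let $Y_z=(Y_{t,z_t})_t\in\mathbb R^n$.

Any $M$ of the tensors define a $(p+1)$-linear form on $\mathbb R^M\times(\mathbb R^n)^p$. Its supremum over unit vectors is at most twice its maximum over $1/(2p+2)$-nets of the spheres. By the Gaussian tail bound, this supremum is at most $C\sqrt{M+n+y}$ with probability at least $1-e^{-y}$. Apply this to all $nk$ tensors with $y=n$, and to each of the $k^n$ selections $z$ with $y=2n\log k$. With probability at least $3/4$, for all $z$, $\theta$ and $w\in\mathbb R^n$,

$$\begin{gathered}\|Y\|\le C\sqrt{nk},\qquad\|\nabla Y\|\le C\sqrt k,\\ \|Y_z\|\le CK\sqrt n,\qquad\|\nabla Y_z\|\le CK,\qquad\|\nabla^2\langle w,Y_z\rangle\|\le CK\|w\|/\sqrt n.\end{gathered}\tag{11}$$

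Define $\psi_{t,a}=\sin(\delta Y_{t,a})$, $G_z=\sum_t\psi_{t,z_t}$, and

$$f(x)=\varepsilon\log\int_{[-1,1]^{pn}}\exp\Big(\langle u(x),\theta\rangle-\tfrac12\|\theta\|^2+G_{z(x)}(\theta)\Big)\,d\theta.$$

Write $\langle\cdot\rangle$ for expectation under the probability measure proportional to this integrand. Steps 2 and 3 assume Eqn. 11.

**Step 2: $f$ belongs to $\mathcal F$.** By Eqn. 11 and the chain rule, for small $\delta_0$,

$$\|\nabla G_z\|\le C\delta_0\sqrt n,\qquad\|\nabla^2G_z\|\le C\delta_0\le\tfrac12,\qquad\|\nabla(G_z-G_{z'})\|\le C\sqrt{d(z,z')}.\tag{12}$$

We use the following inequality of Brascamp and Lieb [1976]. A density proportional to $e^{-U}$ on a convex body, with $\nabla^2U\succeq\frac12I$, satisfies $\operatorname{Var}F\le2\,\mathbb E\|\nabla F\|^2$ for smooth $F$.

Let $U_0$ and $U_1$ be two such potentials, and let $F$ be vector-valued. Along their linear interpolation, the derivative of $\mathbb EF$ is $-\operatorname{Cov}(F,U_1-U_0)$. Testing against unit vectors and applying Cauchy–Schwarz gives

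$$\|\mathbb E_{U_1}F-\mathbb E_{U_0}F\|\le2\sup\|\nabla F\|\,\sup\|\nabla(U_1-U_0)\|.\tag{13}$$

A mutation that leaves $\sigma$ unchanged has no effect. One that flips $u_j$ has effect $\varepsilon\Delta_j$, and one that moves $z_t$ to $a$ has effect $\varepsilon\Delta_{t,a}$, where

$$\Delta_j=\log\langle e^{-2u_j\theta_j}\rangle,\qquad\Delta_{t,a}=\log\langle e^{\psi_{t,a}-\psi_{t,z_t}}\rangle.$$

Both lie in $[-2,2]$, so $|s_m|\le2\varepsilon$.

Compare sequences $x$ and $y$ at distance $d$. They differ in at most $d$ blocks, and mutations in those blocks contribute at most $C\varepsilon^2kd$ to $\|s(x)-s(y)\|^2$. In every other block, the functions being averaged are the same for $x$ and $y$, and only the measure differs. By Eqn. 12, the difference of the two potentials has gradient of norm at most $C\sqrt d$.

The vector $(e^{-2u_j\theta_j})_j$ has Jacobian of norm at most $C$. By Eqn. 11, the vector $(e^{\psi_{t,a}-\psi_{t,z_t}})_{t,a}$ has Jacobian of norm at most $C\delta(\sqrt k+\sqrt kK)\le C\sqrt k$. The logarithm is Lipschitz on $[e^{-2},e^2]$. So Eqn. 13 gives, summing over the unchanged blocks,

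$$\sum_j(\Delta_j(x)-\Delta_j(y))^2\le Cd,\qquad\sum_{t,a}(\Delta_{t,a}(x)-\Delta_{t,a}(y))^2\le Ckd.$$

Each $\Delta_j$ belongs to at most $qk$ mutations, and each $\Delta_{t,a}$ to at most $q$. Hence $\|s(x)-s(y)\|^2\le C\varepsilon_0^2d\le\Lambda d$ for small $\varepsilon_0$.

**Step 3: the scan reveals a Gaussian vector.** Fix $x$. Put $b_t=\log\langle e^{-\psi_{t,z_t}}\rangle$ and $w_t=e^{-\psi_{t,z_t}-b_t}$. Then

$$\langle w_t\rangle=1,\qquad w_t\le e^2,\qquad\langle(w_t-1)^2\rangle\le C\langle\psi_{t,z_t}^2\rangle.$$

Using $|\psi_{t,a}|\le\min(1,\delta|Y_{t,a}|)$ and $|\sin y-y|\le y^2$, we obtain

$$\begin{aligned}\Delta_{t,a}-b_t&=\log\langle w_te^{\psi_{t,a}}\rangle=\langle w_t\psi_{t,a}\rangle+O(\langle\psi_{t,a}^2\rangle)\\&=\delta\langle Y_{t,a}\rangle+O\Big(\delta^2\langle Y_{t,a}^2\rangle+\delta^2\sqrt{\langle Y_{t,a}^2\rangle\langle Y_{t,z_t}^2\rangle}\Big).\end{aligned}$$

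By Eqn. 11 and Cauchy–Schwarz, the remainders sum in absolute value to at most $C\delta^2Knk=C\delta\delta_0nk$.

If $G_z$ is removed from the integrand, the $\theta_j$ become independent with means $\alpha u_j$, where $\alpha>0$ is an absolute constant. By multilinearity, $Y$ then has mean $\alpha^pY(u)$. Eqns. 11–13 give $\|\langle Y\rangle-\alpha^pY(u)\|\le C\delta_0\sqrt{nk}$. Altogether,

$$\sum_{t,a}\big|\Delta_{t,a}-b_t-\delta\alpha^pY_{t,a}(u)\big|\le C\delta\delta_0nk.\tag{14}$$

To eliminate $b_t$, partition the $k$ states into fixed pairs $(a,a')$. Let $D=nk/2$, and let $\Gamma(x)\in\mathbb R^D$ have coordinates $(Y_{t,a}(u(x))-Y_{t,a'}(u(x)))/\sqrt2$. These are the inner products of $D$ independent standard Gaussian tensors with the unit vector $\phi_x:=\phi(u(x))$.

Given $X_1$ and an estimate $\hat s$, set $\hat\Delta_{t,a}=\hat s_m/\varepsilon$ for one mutation $m$ that takes block $t$ to state $a$. Let $\hat\Gamma$ have coordinates $(\hat\Delta_{t,a}-\hat\Delta_{t,a'})/(\sqrt2\,\delta\alpha^p)$. This rule does not involve $J$. By Eqn. 14 and Cauchy–Schwarz, for $\zeta=C\delta_0$,

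$$\operatorname{err}(\hat s)\le(\varepsilon\delta\delta_0)^2\quad\Longrightarrow\quad\|\hat\Gamma-\Gamma(X_1)\|_1\le\zeta D.\tag{15}$$

**Step 4: few backgrounds can be guessed.** Let $O$ consist of the advice, the wild type's ancestor at time $\rho$, and the sequences at all nodes outside the clade of age $\rho$. It takes at most $\exp(CL^{A+1})$ values. We give the estimator $O$ and the entire history of the clade, which includes everything an oracle estimator sees. Given $O$, the clade evolves from the ancestor under the dynamics of $f$.

Let $\pi_{o,x}$ be the law of $\hat\Gamma$ when $O=o$ and the clade instead evolves *neutrally*, conditioned on $X_1=x$. This law does not depend on $J$. Call $x$ *guessable from $o$* if

$$\pi_{o,x}\big(\|\hat\Gamma-\Gamma(x)\|_1\le\zeta D\big)>e^{-D}.$$

Call a list $x_1,x_2,\dots$ *spread* if each $\phi_{x_i}$ has projection of norm less than $1/2$ onto the span of its predecessors.

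Put $R=L^{A+1}$. Fix $o$ and a spread list of length $R$, and let $J$ be random, without conditioning on Eqn. 11. Given $\Gamma(x_1),\dots,\Gamma(x_{i-1})$, the coordinates of $\Gamma(x_i)$ are independent Gaussians with variance at least $3/4$. Their joint density is thus at most one. An $\ell^1$ ball of radius $\zeta D$ in $\mathbb R^D$ has volume at most $(2e\zeta)^D$. By Fubini's theorem and Markov's inequality, $x_i$ is guessable with conditional probability at most $(2e^2\zeta)^D$.

Since $D\ge cL$, we can choose $\delta_0$ so that this is at most $(eq)^{-L}$. Whether $x_i$ is guessable depends on $J$ only through $\Gamma(x_i)$, so the conditional bounds multiply. The probability that some $o$ admits a spread list of $R$ guessable sequences is at most

$$e^{CL^{A+1}}q^{LR}(eq)^{-LR}\le\tfrac14.$$

Fix a $J$ for which no such list exists and Eqn. 11 holds. This fixes $f\in\mathcal F$. For each $o$, take a maximal spread list of guessable sequences, and let $\Pi_o$ be the orthogonal projection onto the span of their vectors $\phi_x$. Then

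$$\operatorname{rank}\Pi_o<R,\qquad\|\Pi_o\phi_x\|\ge\tfrac12\ \text{ for every $x$ guessable from $o$}.\tag{16}$$

**Step 5: a neutral wild type is rarely guessable.** Fix $o$, and let $P_0$ be the neutral law of the clade. Under $P_0$ the sites of $X_1$ are independent, and each takes every letter with probability at least $(1-e^{-q\rho})/q$. The $u_j(X_1)$ are therefore independent, with means $\bar u_j$ satisfying $|\bar u_j|\le e^{-c_q\rho k}$, where $c_q>0$ depends only on $q$. Choose $C_1$ so that $\bar u_j^2\le1/(100p)$.

The second moment matrix of $u^l/\sqrt n$ is the sum of a diagonal matrix with entries $(1-\bar u_j^2)/n$ and a positive semidefinite matrix of rank at most one. Take the tensor product over $l$. This writes $\mathbb E\,\phi_{X_1}\phi_{X_1}^\top$ as a diagonal matrix of norm at most $n^{-p}$ plus a positive semidefinite matrix of trace at most $1/100$. Since $n^p\ge cL^{A+2}$,

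$$\mathbb E_{P_0}\|\Pi_o\phi_{X_1}\|^2\le Rn^{-p}+\tfrac1{100}\le\tfrac1{32}.$$

Thus the set $\{u:\|\Pi_o\phi(u)\|\le1/4\}$ has probability at least $1/2$.

We have $\|\phi(u)-\phi(u')\|\le2\sqrt{p\,d(u,u')/n}$. By Eqn. 16, for every guessable $x$, the vector $u(x)$ is at Hamming distance at least $n/(64p)$ from this set. For a product measure on $M$ coordinates, the points at distance at least $y$ from a set of measure at least $1/2$ have measure at most $2e^{-y^2/(2M)}$, by the bounded differences inequality [McDiarmid, 1989]. Hence, for large $L$,

$$P_0(X_1\text{ is guessable from }o)\le e^{-cn}.\tag{17}$$

**Step 6: restoring selection.** Let $P$ be the true law of the clade given $O=o$. On any subtree hanging from the ancestor, the relative entropy of $P$ with respect to $P_0$ is

$$\mathbb E_P\int\sum_m\big(r_m\log r_m-r_m+1\big)\,dv,$$

where the sum is over mutations that change the current sequence. Since $|s_m|\le2\varepsilon$ and $g(0)=1$, this is at most $C\varepsilon^2L$ times the length of the subtree. We also use the standard consequence of data processing that, for any event $E$,

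$$P(E)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(E))}.\tag{18}$$

On the path from the ancestor to the wild type, the relative entropy is at most $C\varepsilon^2L\rho\le C\varepsilon_0^2n$. By Eqns. 17 and 18, $P(X_1\text{ is guessable})\le1/4$ for small $\varepsilon_0$.

Next let $Q$ draw $X_1$ from its marginal under $P$, and the rest of the history from $P_0(\cdot\mid X_1)$. By the chain rule,

$$\mathrm{KL}(P\|Q)\le\mathrm{KL}(P\|P_0)\le C\varepsilon^2L\,\ell(\rho)\le\frac{C\varepsilon_0^2L}{k\rho}\le C\varepsilon_0^2D.$$

Let $E$ be the event that $X_1$ is not guessable and yet $\|\hat\Gamma-\Gamma(X_1)\|_1\le\zeta D$. By the definition of guessability, $Q(E)\le e^{-D}$. Eqn. 18 gives $P(E)\le1/4$ for small $\varepsilon_0$.

Combine these two bounds with Eqn. 15. For every $o$, with conditional probability at least $1/2$,

$$\operatorname{err}(\hat s)>(\varepsilon\delta\delta_0)^2=\frac{\varepsilon_0^2\delta_0^4}{k\log k}\ge\frac{c\,\rho_*}{\log(e/\rho_*)}.\qquad\square$$
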